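# A Short Proof of Mitra's Characterization of the Turnpike Property in the Aggregative Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mitra showed that, in the one-dimensional concave model of discounted intertemporal allocation with free disposal and Inada-type end-point conditions, all optimal paths from positive stocks converge to one interior stock if and only if a function derived from a two-period problem has exactly one interior zero. This paper gives a short proof of that theorem. The main step is a sign rule: the function is positive, zero or negative at a stock according as the optimal stock two periods later is larger, equal or smaller. The proof uses neither Coppel's theorem on interval maps nor second derivatives of the utility function.

*Journal of Economic Literature* Classification Numbers: C61, D90, O41.

Key Words: turnpike property, period-two cycles, Ramsey-Euler equation.

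## 1 Introduction

This paper gives a simpler proof of the characterization of the turnpike property due to Mitra (2002, 2005).[^1] A planner with initial stock $x_0$ in $X=[0,1]$ solves

$$\text{maximize } \sum_{t=0}^{\infty}\delta^t u(x_t,x_{t+1})\quad\text{subject to } (x_t,x_{t+1})\in\Omega \text{ for } t\ge 0. \tag{1.1}$$

We work under Mitra's concavity, monotonicity and end-point assumptions, which are listed in Section 2, and write $h$ for the optimal policy. For $x$ in $Y=(0,1)$, let $g(x)$ be the best intermediate stock on a round trip from $x$ to $x$ in two periods, and put

$$f(x)=u_2(g(x),x)+\delta u_1(x,g(x)). \tag{1.2}$$

The theorem says that all optimal paths from positive stocks converge to a common limit in $Y$ exactly when $f$ has a single zero in $Y$.

Mitra's proof passes through two intermediate conditions, the uniqueness of the interior stationary optimal stock and the absence of period-two cycles. Four propositions connect these with the two sides of the theorem. Separate comparisons of paths exclude a fixed point at $1$, a jump to a fixed point at $0$, a gradual decline to $0$, and a cycle between $0$ and $1$. Convergence itself is taken from the theorem of Coppel (1955) on interval maps without period-two points.

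Our proof rests on the *sign rule*

$$\operatorname{sgn}\,(h(x)-x)=\operatorname{sgn}\,\big(u_2(x,x)+\delta u_1(x,x)\big),\qquad \operatorname{sgn}\,(h^2(x)-x)=\operatorname{sgn} f(x), \tag{1.3}$$

valid for all $x\in Y$, where $h^2=h\circ h$. Both identities come from one inequality, evaluated at two points. They identify the zeros of $f$ with the interior fixed points of $h^2$, and they show that small stocks grow. The intermediate conditions, the transversality arguments and the analysis of declining paths are then unnecessary. One estimate at $0$ replaces the separate treatment of jumps to $0$ and of boundary cycles. Finally, the intermediate value theorem shows that the successive images of an invariant interval shrink to a point. Besides elementary analysis, we use only the textbook facts of dynamic programming stated in Section 2.2.

Several ingredients are borrowed. The two-period problem comes from Mitra and Nishimura (2001). Lemma 1 below merges and extends the boundary perturbations in Mitra's Lemma 1 and Section 5, and the tangent-plane estimate (4.3) is of the kind used in his Proposition 2. The idea of reading the direction of motion from a function of the primitives appears in the gain function of Kamihigashi and Roy (2007) and in the locator function of Huang, Pouzo and Rodríguez-Clare (2025). Those papers work with monotone dynamics, whereas here $h$ need not be monotone and we need a rule for $h^2$ as well. The last step uses familiar devices of one-dimensional dynamics: the intersection of the iterated images, as in Bruckner and Hu (1990), and an intermediate value argument like that in Du (2004, Lemma 2).

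Section 2 sets out the model. Sections 3 and 4 prove the boundary lemma and the sign rule, and Section 5 proves the theorem.

## 2 Preliminaries

### 2.1 The Model

The following assumptions hold throughout. They are Mitra's, with his conditions on second derivatives and some of his strict monotonicity conditions left out.

**(A.1)** The set $\Omega\subset X\times X$ is compact and convex, and contains the diagonal.

Put $a(x)=\max\{z:(x,z)\in\Omega\}$ and $\Lambda=\{(x,z)\in\Omega: x>0,\ z<a(x)\}$.

**(A.2)** The function $u$ is continuous on $\Omega$ and continuously differentiable on $\Lambda$.

**(A.3)** The function $u$ is concave. The concavity inequality between $(x,z)$ and $(x,z')$ is strict whenever $u(x,z)\ne u(x,z')$.

**(A.4)** If $(x,z)\in\Omega$, $x\le x'\le 1$ and $0\le z'\le z$, then $(x',z')\in\Omega$ and $u(x',z')\ge u(x,z)$. On $\Lambda$ we have $u_1>0>u_2$.

**(A.5)** $0<\delta<1$.

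**(A.6)** We have $a(x)>x$ for some $x\in Y$, and hence, by convexity, for all $x\in Y$. The ratio $\pi(x)=-u_2(x,x)/u_1(x,x)$ tends to $0$ as $x\downarrow0$, and has a limit greater than $1$ as $x\uparrow 1$.

**(A.7)** $u_1(x,x)\to\infty$ as $x\downarrow 0$.

**(A.8)** (i) If $x\in Y$, then $u_2(x,z)\to-\infty$ as $z\uparrow a(x)$. (ii) If $z\in Y$ and $(0,z)\in\Omega$, then $u_1(x,z)\to\infty$ as $x\downarrow0$. (iii) If $b\in Y$ and $a(b)\in Y$, then $u_1(x,a(b))\to\infty$ as $x\downarrow b$.

**(A.9)** If $(0,1)\in\Omega$, then $u_1(x,1-x)\to\infty$ as $x\downarrow0$.

Thus $\Omega$ is the region under the graph of the continuous concave function $a$, and its interior is $\{(x,z):x\in Y,\ 0<z<a(x)\}$. Since $\Omega$ contains the segment joining any of its points to $(1,1)$,

$$(b,z)\in\Omega,\quad z\in Y,\quad b<x<1\quad\Longrightarrow\quad (x,z)\in\operatorname{int}\Omega. \tag{2.1}$$

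For $x>0$, the function $u(x,\cdot)$ is strictly decreasing by (A.4), and therefore strictly concave by (A.3).

### 2.2 Value and Policy Functions

We use the following standard facts about (1.1); see Stokey and Lucas (1989, Chapters 3 and 4). The value function $V$ is continuous, concave and non-decreasing on $X$, and satisfies

$$V(x)=\max_{0\le z\le a(x)}\{u(x,z)+\delta V(z)\}. \tag{2.2}$$

A path is optimal if and only if it attains this maximum at every date. The set of maximizers is upper hemicontinuous in $x$.

For $x>0$, strict concavity gives a unique maximizer $h(x)$, so $h$ is continuous on $(0,1]$. Let $h(0)$ be any maximizer at $0$. Then $(h^t(x))_{t\ge0}$ is an optimal path from each $x\in X$, and it is the only one if its terms are all positive.

### 2.3 The Two-Period Problem

We check that $f$ is well defined. Fix $x\in Y$, and let $b\le x$ be the least stock with $(b,x)\in\Omega$. If $b>0$, then $a(b)=x$ by continuity. The two-period problem is to maximize the strictly concave function $u(x,y)+\delta u(y,x)$ over $y\in[b,a(x)]$, and $g(x)$ denotes its solution.

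For $b<y<a(x)$, both $(x,y)$ and $(y,x)$ are interior to $\Omega$, the latter by (2.1). The derivative of the objective is $u_2(x,y)+\delta u_1(y,x)$, and both terms are non-increasing in $y$. The first tends to $-\infty$ as $y\uparrow a(x)$, by (A.8)(i). The second tends to $+\infty$ as $y\downarrow b$, by (A.8)(ii) or (iii). Hence $b<g(x)<a(x)$, so that

$$(x,g(x)),\ (g(x),x)\in\operatorname{int}\Omega,\qquad u_2(x,g(x))+\delta u_1(g(x),x)=0. \tag{2.3}$$

## 3 Boundary Behavior of the Policy Function

**Lemma 1** *(i) $h(1)<1$. (ii) $h(x)>0$ for all $x\in(0,1]$.*

**Proof.** (i) The derivative of $u(z,z)$ is $u_1(z,z)(1-\pi(z))$, which is negative near $1$. So $u(z,z)>u(1,1)$ for some $z<1$. If $h(1)=1$, then $V(1)=u(1,1)/(1-\delta)<u(z,z)/(1-\delta)\le V(z)$, although $V$ is non-decreasing.

(ii) Suppose $h(x)=0$ for some $x>0$. For $0<z\le x$, (2.2) and the concavity of $u$ give

$$\delta[V(z)-V(0)]\le u(x,0)-u(x,z)\le (z/x)\,[u(x,0)-u(x,x)].$$

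Thus the concave non-decreasing function $V$ has finite slope at $0$, so it is Lipschitz on $X$, with constant $C$ say.

Put $y=h(0)$. Let $\theta$ be $1$, $0$ or $-1$ according as $y=0$, $y\in Y$ or $y=1$. For small $z>0$, put $w=y+\theta z$. Then $(z,w)\in\operatorname{int}\Omega$ (use (2.1) when $y\in Y$). By concavity and (2.2),

$$z\,[u_1(z,w)+\theta u_2(z,w)]\le u(z,w)-u(0,y)\le V(z)-V(0)-\delta[V(w)-V(y)]\le 2Cz.$$

In the three cases, the bracket on the left is

$$u_1(z,z)(1-\pi(z)),\qquad u_1(z,y),\qquad u_1(z,1-z)-u_2(z,1-z).$$

These tend to infinity as $z\downarrow0$, by (A.6) and (A.7), by (A.8)(ii), and by (A.9) and $u_2<0$, respectively. This is a contradiction. ■

## 4 A Sign Rule for Optimal Paths

A *loop* of length $n\ge1$ at $x\in Y$ is a sequence $x=y_0,y_1,\dots,y_n=x$ whose transitions $(y_t,y_{t+1})$ are interior to $\Omega$ and satisfy the Ramsey-Euler equations

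$$u_2(y_{t-1},y_t)+\delta u_1(y_t,y_{t+1})=0\qquad\text{for } 0<t<n. \tag{4.1}$$

If the loop is repeated, the corresponding expression at date $n$ is its *residual*,

$$e=u_2(y_{n-1},x)+\delta u_1(x,y_1).$$

**Lemma 2** *For any loop of length $n$ at $x\in Y$, we have $\operatorname{sgn}\,(h^n(x)-x)=\operatorname{sgn} e$.*

**Proof.** By (2.2), the loss from going round the loop once is non-negative:

$$\varepsilon=V(x)-\sum_{t=0}^{n-1}\delta^tu(y_t,y_{t+1})-\delta^nV(x)\ge0. \tag{4.2}$$

If $\varepsilon=0$, repeating the loop forever is the optimal path from $x$. Then $h^n(x)=x$, and the first-order condition for the stock at date $n$ is $e=0$.

Suppose now that $\varepsilon>0$. Put $p=u_1(x,y_1)$ and $r=-u_2(y_{n-1},x)/\delta$, so that $e=\delta(p-r)$. Take any $z\in X$, and write $z_t=h^t(z)$. Bound $u(z_t,z_{t+1})$ by the tangent plane to $u$ at $(y_t,y_{t+1})$, multiply by $\delta^t$, and sum. The intermediate terms cancel by (4.1), leaving

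$$\sum_{t=0}^{n-1}\delta^t[u(z_t,z_{t+1})-u(y_t,y_{t+1})]\le p(z-x)-\delta^n r(z_n-x). \tag{4.3}$$

By (2.2) and (4.2), the left side equals $[V(z)-V(x)]-\delta^n[V(z_n)-V(x)]+\varepsilon$. In terms of the continuous concave function $\psi(z)=V(z)-V(x)-r(z-x)$, inequality (4.3) therefore reads

$$\psi(z)-\delta^n\psi(h^n(z))+\varepsilon\le(p-r)(z-x)\qquad\text{for all } z\in X. \tag{4.4}$$

Take first $z=x$. Since $\psi(x)=0$, we get $\psi(h^n(x))>0$. Take next $z=z^*$, a maximizer of $\psi$ on $X$. Then $\psi(z^*)>0$, and

$$(p-r)(z^*-x)\ge(1-\delta^n)\psi(z^*)+\varepsilon>0.$$

The set $\{\psi>0\}$ is an interval which contains $h^n(x)$ and $z^*$, but not $x$. So $h^n(x)-x$ has the sign of $z^*-x$, which is the sign of $p-r$. ■

The loop $(x,x)$ has residual $u_1(x,x)(\delta-\pi(x))$. By (2.3), $(x,g(x),x)$ is also a loop, and its residual is $f(x)$. Lemma 2 thus gives (1.3), in the form

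$$\operatorname{sgn}\,(h(x)-x)=\operatorname{sgn}\,(\delta-\pi(x)),\qquad \operatorname{sgn}\,(h^2(x)-x)=\operatorname{sgn} f(x)\qquad\text{for } x\in Y. \tag{4.5}$$

## 5 The Characterization of the Turnpike Property

The two conditions to be compared are the following.

**Condition U:** The function $f$ has exactly one zero in $Y$.

**Condition TP:** There is $\tilde x\in Y$ to which every optimal path from every stock in $(0,1]$ converges.

**Theorem 1 (Mitra)** *Under (A.1)–(A.9), Conditions TP and U are equivalent.*

**Proof.** By Lemma 1, $h$ maps $(0,1]$ into itself, so $(h^t(x))$ is the only optimal path from $x>0$. By (A.6) there is $k\in Y$ with $\pi(k)=\delta$. By (4.5), $h(k)=k$ and $f(k)=0$.

Assume Condition TP. If $f(x)=0$, then $h^2(x)=x$ by (4.5). The optimal path from $x$ returns to $x$ at every even date, so $x=\tilde x$. Hence Condition U holds.

Assume Condition U. By (4.5), $k$ is the only fixed point of $h^2$ in $Y$. It is therefore the only fixed point of $h$ in $Y$, and so the only root of $\pi(x)=\delta$. By (A.6), $\pi<\delta$ to the left of $k$ and $\pi>\delta$ to the right. Then (4.5) and Lemma 1(i) give

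$$h(x)>x\ \text{ on } (0,k),\qquad h(x)<x\ \text{ on }(k,1]. \tag{5.1}$$

By Lemma 1(ii), the minimum of $h$ on $[k,1]$ is positive. Let $c>0$ be any number not exceeding this minimum. Then $c\le k$, and by (5.1), $h$ maps $I=[c,1]$ into itself. The compact intervals $h^t(I)$ decrease to an interval $K=[l,L]$ containing $k$. Moreover $h(K)=K$: clearly $h(K)\subset K$, and for $w\in K$ the non-empty compact sets $\{z\in h^t(I):h(z)=w\}$ are nested, so they have a common point.

Choose $s,s'\in K$ with $h(s)=L$ and $h(s')=l$. Since $h(s)\ge s$ and $h(s')\le s'$, (5.1) gives $s\le k\le s'$. As $h(k)\le s'\le h(s)$, there is $z\in[s,k]$ with $h(z)=s'$. Now

$$h^2(l)\ge l\qquad\text{and}\qquad h^2(z)=l\le z,$$

so $h^2$ has a fixed point in $[l,z]\subset(0,k]$. This fixed point must be $k$, whence $z=k$ and $l=h^2(k)=k$. Then $l\le s\le k$ gives $s=k$, and $L=h(k)=k$.

Thus $h^t([c,1])$ shrinks to $\{k\}$. Since $c$ can be taken arbitrarily small, Condition TP holds with $\tilde x=k$. ■

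**Remark 1** The proof also shows that, under Condition U, optimal paths converge to $k$ uniformly over initial stocks in any compact subset of $(0,1]$.

[^1]: The result is Theorem 1 of the 2002 working paper. All statement numbers, and our description of Mitra's proof, refer to that version. We know of no other proof of the theorem.
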